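\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bt}{\boldsymbol{\theta}}
\allowdisplaybreaks

\begin{document}

\title{A Complexity Dichotomy for Dominated Actions\\ in Imperfect-Information Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Removing dominated actions shrinks a game before an equilibrium is computed. Ganzfried gave a polynomial-time dominance test for two-player perfect-recall games at information sets after which the acting player never moves again, and asked what happens without these assumptions. We assign to each information set a number $w$, its \emph{width}, which depends only on who moves at each node of the tree. Our main result is that in perfect-recall games with any number of players, strict and weak dominance can be decided in time $L^{O(w+1)}$, where $L$ is the size of the explicitly given game. The case known previously has width zero, and bounded width permits arbitrarily many further decisions by the acting player. We also prove a converse. For a fixed number of players and arbitrary perfect-recall information sets, both problems are coNP-complete on every class of trees that is closed under pruning and has unbounded width. In particular, they are coNP-complete even without chance moves if there is one further decision or a third player, and the same is true if the opponent has imperfect recall without absent-mindedness. Under the Exponential Time Hypothesis, the exponent of our algorithm cannot be improved to $o(w)$.
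\end{abstract}

\section{Introduction}
\label{se:intro}
A strategy in a normal-form game is \emph{strictly dominated} if some mixture of the other strategies earns more against everything the opponents might do. It is \emph{weakly dominated} if some mixture never earns less and sometimes earns more. Either property can be tested with one linear program~\cite{CS05}. Since an equilibrium of the game that remains after deleting such strategies is an equilibrium of the full game, repeated deletion is a standard way to simplify a game before solving it.

To simplify a game tree, one must delete actions instead of whole strategies. Gibson~\cite{Gibson13} studied dominated actions in connection with regret minimization. We use the definition of Ganzfried~\cite{Ganzfried26}, in which an action is compared with a distribution over the other actions at its information set $I$ while all other behavior stays the same. Ganzfried showed that strict and weak dominance can be tested in polynomial time under three assumptions: there are two players, they have perfect recall, and the acting player makes no decision after $I$. He left open the complexity of the problem when any one of these is dropped. We know of no later work that extends his test.

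The underlying task is to minimize a payoff difference jointly over the opponents' strategies and the acting player's own later choices. Joint optimization of this kind is NP-hard in general~\cite{KM92,CH01}. It is tractable when the amount of chance is bounded~\cite{GPS20}, when there are two players and chance is absent or public~\cite{vSF08,FS20}, and when the players' information is nearly common~\cite{Carminati26}. These results do not locate the boundary for dominance. Ganzfried's test allows any amount of chance and any perfect-recall information sets. In the other direction, we will see that dominance is hard for two players without chance, because the dominating distribution itself acts as a chance move.

Apart from perfect recall, Ganzfried's assumptions concern only the order of moves. We determine how far an assumption of this kind can be relaxed. We record the order of moves in a labeled tree, the \emph{skeleton} at $I$, and define its width $w$. For any number of players with perfect recall, we decide strict and weak dominance by linear programs of size $O(N^{3w+3})$, where $N$ is the number of nodes, and the test can be iterated (Theorems~\ref{th:test} and~\ref{th:iterated}). Ganzfried's setting has width zero. Width at most one already covers games in which any number of opponents make hidden moves, the player acts at $I$, one opponent responds, and then chance and the player alternate for arbitrarily many rounds.

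Conversely, fix the number of players and take any class of skeletons that is closed under pruning. If its width is unbounded, then dominance in games with these skeletons is coNP-complete (Theorem~\ref{th:dichotomy}). Unless $\mathrm{P}=\mathrm{NP}$, our algorithm therefore runs in polynomial time on every such class on which any algorithm does. As special cases we answer Ganzfried's three questions, the one on imperfect recall for games without absent-mindedness (Theorem~\ref{th:open}). We also show that, under the Exponential Time Hypothesis, the exponent must grow linearly with $w$ (Theorem~\ref{th:eth}). Assumptions on what the players observe fall outside the dichotomy, and Section~\ref{se:poker} gives one that applies to poker.

\section{Extensive-form games}
\label{se:efg}
A game is a finite tree with $N$ nodes, given explicitly with rational payoffs and chance probabilities. Its encoding length is $L$. Chance outcomes of probability zero are deleted. We write $A(J)$ for the set of actions at an information set $J$. A player's \emph{sequence} at a node is the list of that player's information sets and actions on the path to the node. The game has \emph{perfect recall} if the owner of each information set has the same sequence at all of its nodes. We assume perfect recall unless we say otherwise. We always assume that there is no \emph{absent-mindedness}, meaning that no path meets an information set twice. Strategies are behavioral, and playing one is then equivalent to drawing an action independently at each information set before the game begins.

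The words \emph{above} and \emph{below} refer to proper ancestors and descendants. A \emph{branch} of a node is the subtree rooted at one of its children. The \emph{meet} of two nodes is their lowest common ancestor. To \emph{suppress} a node with one child is to replace it by that child.

A \emph{circuit} has inputs that are linear forms in a vector $\bt$, and gates that compute the sum or the minimum of two earlier values. If a circuit of size $s$ computes $f$, then the condition $f(\bt)\geq t$ can be written with $O(s)$ extra variables and linear inequalities. Introduce a variable $v$ for each gate, with arguments $v'$ and $v''$. Require $v\leq v'+v''$ at a sum, require $v\leq v'$ and $v\leq v''$ at a minimum, and require the output to be at least $t$. By induction every feasible $v$ is at most the true value of its gate, and the true values satisfy the gate constraints. This is the usual passage from a dynamic program to a linear program~\cite{MRC90}.

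Our basic circuit is the best-response recursion of the sequence form~\cite{KMS94}. Let $\mathcal{J}$ be a collection of information sets of one player. A choice of one action at each member of $\mathcal{J}$ \emph{allows} a node $v$ if it agrees with the path to $v$ wherever that path leaves a member of $\mathcal{J}$. Given weights $\lambda_v$ on the nodes, we wish to minimize the total weight of the allowed nodes. Let $s(v)$ be the player's sequence at $v$, restricted to $\mathcal{J}$. By perfect recall it has a common value $s(J)$ on each $J\in\mathcal{J}$. The minimum is $U(\emptyset)$, where
\begin{equation}\label{eq:br}
U(s)=\sum_{v:\,s(v)=s}\lambda_v\;+\sum_{J\in\mathcal{J}:\,s(J)=s}\ \min_{b\in A(J)}U\bigl(s,(J,b)\bigr).
\end{equation}
This is a circuit of size $O(N)$. If the actions at some information sets are prescribed, we restrict the corresponding minima to those actions.

\section{Dominated actions and width}
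\label{se:dominated}
Fix an information set $I$ with $|A(I)|\geq2$ and an action $c\in A(I)$. We call the owner of $I$ player~1 and all other players \emph{opponents}. Let $\bp$ be a distribution over $A(I)\setminus\{c\}$. A strategy profile is \emph{relevant} if it reaches $I$ with positive probability and always plays $c$ there. Its \emph{gain} is the increase in player~1's expected payoff when $c$ is replaced by $\bp$ at $I$ and nothing else changes.

\begin{definition}[Ganzfried~\cite{Ganzfried26}]\label{de:dom}
The distribution $\bp$ \emph{strictly dominates} $c$ if every relevant profile has positive gain. It \emph{weakly dominates} $c$ if every relevant profile has nonnegative gain, and every strategy of player~1 that occurs in a relevant profile occurs in one with positive gain. The action $c$ is strictly or weakly \emph{dominated} if such a $\bp$ exists.
\end{definition}

Strict dominance implies weak dominance. By perfect recall, if one node of an information set of player~1 follows the action $a$ at $I$, then all of its nodes do. Call an information set \emph{free} if it belongs to an opponent, or if it belongs to player~1 and follows $I$. A \emph{plan} $\pi$ chooses an action at every free information set, and $\pi_j$ denotes the part belonging to player~$j$. A plan allows a node if every $\pi_j$ does. Thus a plan that allows a chance node or a node of $I$ allows all of its children.

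Let $Z$ be the set of leaves below $I$. For $z\in Z$, let $a(z)$ be the action taken at $I$ on the path to $z$, and let $\kappa(z)$ be the product of the chance probabilities on that path. With the convention $p_c=-1$, define vectors $\bt(\bp),\bd\in\mathbb{R}^Z$ by
\[
\theta(\bp)_z=p_{a(z)}\,\kappa(z)\,u_1(z),\qquad
d_z=\begin{cases}\kappa(z)&\text{if }a(z)=c,\\0&\text{otherwise.}\end{cases}
\]
For any $\bt\in\mathbb{R}^Z$, let $\langle\bt,\pi\rangle$ be the sum of $\theta_z$ over the leaves that $\pi$ allows, and put
\[
\Phi(\bt)=\min_{\pi}\,\langle\bt,\pi\rangle,\qquad
\Psi(\bt)=\min_{\pi_1}\,\mathbb{E}\,\langle\bt,(\pi_1,\pi_{-1})\rangle,
\]
where the opponents' part $\pi_{-1}$ is uniformly random. The next proposition carries two devices from~\cite{Ganzfried26}, the margin $\epsilon$ and the uniformly random opponent, over to arbitrary information sets.

\begin{proposition}\label{pr:linear}
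The distribution $\bp$ strictly dominates $c$ if and only if $\Phi(\bt(\bp)-\epsilon\bd)\geq0$ for some $\epsilon>0$. It weakly dominates $c$ if and only if $\Phi(\bt(\bp))\geq0$ and $\Psi(\bt(\bp))>0$.
\end{proposition}

\begin{proof}
Consider a profile that plays $c$ at $I$. Let $q$ be the probability with which player~1 plays the sequence leading to $I$, and draw a plan $\pi$ from the profile. The probability of reaching $I$ is $q\,\mathbb{E}\langle\bd,\pi\rangle$, and the gain is $q\,\mathbb{E}\langle\bt(\bp),\pi\rangle$. Every plan comes from a pure profile with $q=1$. If $\langle\bd,\pi\rangle=0$, then $\pi$ allows no node of $I$ and $\langle\bt(\bp),\pi\rangle=0$. Hence strict dominance says that $\langle\bt(\bp),\pi\rangle>0$ whenever $\langle\bd,\pi\rangle>0$. As there are finitely many plans, this is the first condition.

In the same way, all gains are nonnegative exactly when $\Phi(\bt(\bp))\geq0$. Suppose that they are. A given $\pi_1$ then has positive gain against some opposing profile if and only if it has positive gain against the uniform one. So weak dominance implies $\Psi(\bt(\bp))>0$. Conversely, if $\Psi(\bt(\bp))>0$, then by averaging every strategy with $q>0$ has positive gain against the uniform profile.
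\end{proof}

\begin{proposition}\label{pr:conp}
For any number of players, with or without perfect recall, deciding whether an action is strictly dominated is in coNP, provided there is no absent-mindedness. The same holds for weak dominance.
\end{proposition}

\begin{proof}
Gains and reach probabilities are averages of their values at pure profiles. As in the last proof, $\bp$ strictly dominates $c$ exactly when every relevant pure profile has positive gain. It weakly dominates $c$ exactly when every relevant pure profile has nonnegative gain, and every pure strategy of player~1 occurring in such a profile has positive gain against uniform opponents. In both cases we have finitely many linear inequalities in $\bp$, some of them strict. Each can be computed in polynomial time from the pure strategies that name it. The distributions $\bp$ form a simplex of dimension $|A(I)|-2$. By Helly's theorem for finite families of convex sets, if no $\bp$ satisfies all the inequalities, then at most $|A(I)|-1$ of them already have no common solution in the simplex. These form a certificate that can be checked by linear programming.
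\end{proof}

The function $\Psi$ involves the choices of only one player. It is computed by~\eqref{eq:br}, with $\lambda_z$ equal to $\theta_z$ times the probability that uniform opponents allow $z$. The difficulty lies in $\Phi$, and we measure it with the following tree.

\begin{definition}\label{de:skeleton}
The \emph{skeleton} at $I$ is obtained from the game tree in three steps. At each node of player~1 above $I$, keep only the branch leading to $I$, which is unique by perfect recall. Replace by a leaf each maximal subtree that neither contains a node of $I$ nor lies below one. Suppress all nodes with one child. The nodes of $I$ are labeled $*$ and are called \emph{marks}. Every other internal node is labeled as a chance node or by its player, and in the latter case it is a \emph{decision node}.
\end{definition}

The skeleton does not record payoffs, probabilities, names of actions, or information sets other than $I$. Marks do not count as decision nodes or as nodes of player~1. No mark is below another, every node of player~1 is below a mark, and every internal node lies on a root-to-leaf path through a mark.

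Two decision nodes are \emph{parallel} if their meet is a chance node or a mark. If a plan allows two decision nodes and neither is above the other, then they are parallel. A \emph{handover} is a decision node that has a decision node of a different player below it. Every decision node above a handover is itself a handover.

Handovers introduce products of different players' choices into $\langle\bt,\pi\rangle$. Some of these products are harmless, because player~1 remembers the action taken at $I$ and can be optimized separately after each action. The next definition lists the configurations in which this does not help.

\begin{definition}\label{de:width}
A \emph{link} is a set of one or two decision nodes of one of the following types:
\begin{enumerate}
\item a node of an opponent that has a node of another opponent below it;
\item a node of player~1 that has below it two nodes of opponents (possibly the same opponent) whose meet is a chance node or a node of player~1;
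\item two handovers whose meet is a chance node.
\end{enumerate}
The \emph{width} of the skeleton, and of $I$, is the largest number of disjoint links all of whose nodes are pairwise parallel.
\end{definition}

Every node of a link is a handover. Here are some families of bounded width, none of which restricts the information sets or the length of the game.

\begin{proposition}\label{pr:examples}
\begin{enumerate}
\item[(a)] If there are two players and player~1 does not move after $I$, then $I$ has width zero.
\item[(b)] Suppose that no path of the skeleton contains a chance node followed by nodes of two different players. Suppose also that no path contains, in this order, a mark, a node of a player $j$, and a node of an opponent $k\neq j$. Then $I$ has width at most one.
\item[(c)] If there are no chance moves, then $I$ has width at most $|A(I)|$. If chance moves only at the root and has $D$ outcomes, then $I$ has width at most $D\,|A(I)|$.
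\end{enumerate}
\end{proposition}

\begin{proof}
In (a) there are no handovers. In (b) the two conditions exclude links of types 3 and 2, respectively. They also exclude a link of type 1 below a chance node or a mark, so no two links of type 1 are parallel. In (c), two or more pairwise parallel nodes that follow the same chance outcome lie in distinct branches of one mark.
\end{proof}

\section{Algorithm for identifying dominated actions at bounded width}
\label{se:algorithm}
Let $I$ have width $w$. We construct a small circuit for $\Phi$ in two stages. We first enumerate the choices made along at most $3w+1$ paths of the skeleton. We then show that the rest of the minimization separates by player.

A set $Y$ of nodes of the skeleton is \emph{consistent} if some plan allows all of them. This means that the paths to these nodes never take two different actions at one free information set. Let $\rho_Y$ be the partial plan that these paths prescribe. Descend from the root as follows. At a chance node or a mark, continue to every child. At a decision node above a member of $Y$, continue to the child prescribed by $\rho_Y$. Stop at every other decision node and at every leaf. Let $F_Y$ be the forest of the subtrees rooted at the stopping nodes.

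A plan that extends $\rho_Y$ allows every root of $F_Y$ and no leaf outside $F_Y$. Nodes in different trees of $F_Y$ meet at a chance node or a mark. We call $Y$ \emph{good} if it is consistent, $F_Y$ contains no link, and every handover in $F_Y$ is below a mark. This can be checked in polynomial time.

\begin{proposition}\label{pr:cover}
Every plan extends $\rho_Y$ for some good set $Y$ with $|Y|\leq3w+1$.
\end{proposition}

\begin{proof}
Fix a plan $\pi$. Let $X$ be the set of allowed handovers that have no allowed handover below them. Its members are pairwise parallel. Take a maximal family of disjoint links of type 3 within $X$. It covers a set $X_0$ of at most $2w$ nodes, and any two members of $R=X\setminus X_0$ meet at a mark.

If $|R|\leq1$, let $Y$ consist of the children that $\pi$ chooses at the nodes of $X$. If $|R|\geq2$, then the nodes of $R$ lie in distinct branches of a single mark $g$, since no mark is below another. At most $w$ branches of $g$ contain a link, because nodes in different branches are parallel. Let $X_1$ be the set of members of $R$ in these branches. Let $Y$ consist of $g$ and the children that $\pi$ chooses at the nodes of $X_0\cup X_1$. In both cases $|Y|\leq3w+1$ and $\pi$ allows every member of $Y$.

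Suppose that $h$ is a handover in $F_Y$, and let $h_0$ be the root of its tree. Then $h_0$ is an allowed handover, so it is equal to or above some $x\in X$. Since the descent stopped at $h_0$, the child chosen at $x$ is not in $Y$. We are therefore in the second case, and $x$ lies in a branch of $g$ that contains no link. Moreover $h_0$ is not above $g$, because $g\in Y$. Thus $h_0$ and $h$ lie in that branch as well.

So every handover in $F_Y$ lies in a branch of $g$ that contains no link. A link in $F_Y$ would have to consist of nodes in two different branches of $g$. These meet at a mark and do not form a link. Hence $Y$ is good.
\end{proof}

Let $\Phi_Y(\bt)$ be the minimum of $\langle\bt,\pi\rangle$ over the plans that extend $\rho_Y$.

\begin{proposition}\label{pr:forest}
If $Y$ is good, then a circuit of size $O(N^2)$ for $\Phi_Y$ can be constructed in polynomial time.
\end{proposition}

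\begin{proof}
Write $F=F_Y$. All plans in this proof extend $\rho_Y$, and leaves outside $Z$ have weight zero. Call a leaf \emph{late} if it is below a node of player~1 in $F$. Since $F$ has no link of type 1, at most one opponent moves on any path of $F$. So a leaf of $F$ that is not late is either always allowed, or is allowed exactly when $\pi_j$ allows it for one particular opponent $j$. We will bring the late leaves into the same form by minimizing over $\pi_1$.

The late leaves that follow an action $a\in A(I)$ depend on $\pi_1$ only through the information sets that follow $a$. These collections are disjoint for different actions. For fixed $\pi_{-1}$ we may therefore minimize separately for each $a$.

Fix $a$. Call a node of an opponent in $F$ \emph{coupled} if it is above or below a node of player~1 in $F$ that follows $a$. Every coupled node follows $a$. This is clear if it is below such a node. If it is above one, then it is a handover and so lies below a mark. Also, every node of an opponent in $F$ that is above a coupled node is coupled.

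We claim that the meet $t$ of two coupled nodes $u$ and $v$ is a node of an opponent in $F$. It is not a mark, because $u$ and $v$ follow the same action at $I$. If it is a decision node, then it lies in $F$. If it belongs to player~1, or if it is a chance node below a node of player~1 in $F$, then $F$ contains a link of type 2. It remains to exclude a chance node $t$ that is not below a node of player~1 in $F$. Choose nodes $u'$ and $v'$ of player~1 in $F$ that are above or below $u$ and $v$, respectively. Neither is above $t$, so each lies in the same branch of $t$ as its partner. The higher of $u,u'$ and the higher of $v,v'$ are then handovers in $F$ that meet at $t$. This is a link of type 3, and the claim follows.

Suppose that coupled nodes exist. By the claim and the absence of links of type 1, they all belong to one opponent $j$, and so do their meets. Hence the coupled nodes that any given $\pi_j$ allows lie on one path. Define an \emph{exit} to be a child $e$ of a coupled node such that the subtree rooted at $e$ contains no coupled node.

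Each $\pi_j$ allows exactly one exit. Indeed, it allows a highest coupled node, since no opponent moves above that node in $F$. Let $u$ be the lowest coupled node that it allows, and let $e$ be the child it chooses at $u$. If the subtree at $e$ contained coupled nodes, then $\pi_j$ would allow a highest one, contrary to the choice of $u$. So $e$ is an exit. Conversely, $\pi_j$ allows no coupled node below the parent of an exit that it allows, so that parent is $u$.

For an exit $e$, let $Z_e$ be the set of late leaves $z$ following $a$ such that every edge chosen by an opponent on the path to $z$ in $F$ is also on the path to $e$. All nodes of opponents on the path in $F$ to a late leaf following $a$ are coupled. Therefore, when $\pi_j$ allows $e$, the late leaves following $a$ that the opponents allow are exactly those in $Z_e$. Put
\[
\phi_e=\min_{\pi_1}\ \sum_{z\in Z_e:\ \pi_1\text{ allows }z}\theta_z .
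\]
The minimum over $\pi_1$ of the total weight of the allowed late leaves following $a$ is then the sum of $\phi_e$ over the exits $e$ that $\pi_j$ allows. If there are no coupled nodes, this minimum does not depend on $\pi_{-1}$, and it is given by the same formula with all late leaves following $a$ in place of $Z_e$.

Over all actions $a$ there are $O(N)$ such quantities, and~\eqref{eq:br} computes each by a circuit of size $O(N)$. After minimizing over $\pi_1$, the objective thus has the form
\[
\lambda_0+\sum_{j\neq1}\ \sum_{v:\ \pi_j\text{ allows }v}\lambda_{j,v},
\]
where all the coefficients together are computed by a circuit of size $O(N^2)$. One more application of~\eqref{eq:br} for each of the at most $N$ opponents who move completes the circuit.
\end{proof}

By Proposition~\ref{pr:cover}, $\Phi$ is the minimum of $\Phi_Y$ over the good sets with $|Y|\leq3w+1$. There are at most $N^{3w+1}+1$ of these, so $\Phi$ has a circuit of size $O(N^{3w+3})$. Let $\Delta$ be the simplex of distributions over $A(I)\setminus\{c\}$, and consider the problems
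\begin{align}
\max_{\bp\in\Delta,\ \epsilon}\ \epsilon\quad&\text{s.t.}\quad\Phi(\bt(\bp)-\epsilon\bd)\geq0,\label{eq:strict}\\
\max_{\bp\in\Delta,\ \delta}\ \delta\quad&\text{s.t.}\quad\Phi(\bt(\bp))\geq0,\quad\Psi(\bt(\bp))\geq\delta.\label{eq:weak}
\end{align}
The vector $\bt(\bp)$ is affine in $\bp$. The construction of Section~\ref{se:efg} therefore turns both problems into linear programs with $O(N^{3w+3})$ variables and constraints, and with coefficients of bit length polynomial in $L$. Both objectives are bounded above, the first because some plan has $\langle\bd,\pi\rangle>0$. By Proposition~\ref{pr:linear}, Algorithm~\ref{al:test} is correct. Its first step takes time $N^{O(w+1)}$, since there are at most $N^2$ links.

\begin{algorithm}[!ht]
\caption{Testing an action $c$ at an information set $I$ with $|A(I)|\geq2$}
\label{al:test}
\begin{algorithmic}[1]
\STATE Build the skeleton, and find its width $w$ by trying families of $1,2,\ldots$ links.
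\STATE For each good set $Y$ with $|Y|\leq3w+1$, build the circuit for $\Phi_Y$.
\STATE Form the circuits for $\Phi=\min_Y\Phi_Y$ and for $\Psi$.
\IF{LP~\eqref{eq:strict} has a solution with $\epsilon>0$}
\RETURN ``strictly dominated'' and $\bp$
\ELSIF{LP~\eqref{eq:weak} has a solution with $\delta>0$}
\RETURN ``weakly but not strictly dominated'' and $\bp$
\ENDIF
\RETURN ``not dominated''
\end{algorithmic}
\end{algorithm}

The test can be repeated after each removal, and there are fewer than $N$ removals in all. When an action is removed, every internal node of the new skeleton at a surviving information set is an internal node of the old one, and labels, ancestors and meets are unchanged. So widths never increase. We have proved the following two theorems. By Proposition~\ref{pr:examples}(a), they contain Theorems 1--3 of~\cite{Ganzfried26}.

\begin{theorem}\label{th:test}
In a perfect-recall game of encoding length $L$ with any number of players, one can decide in time $L^{O(w+1)}$ whether a given action at an information set of width $w$ is strictly dominated, and whether it is weakly dominated. A dominating distribution is found when one exists.
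\end{theorem}

\begin{theorem}\label{th:iterated}
Fix $w$. In a perfect-recall game with any number of players, iterated removal of strictly or weakly dominated actions, at information sets of width at most $w$ in the current game, can be carried to completion in polynomial time. If all information sets with at least two actions initially have width at most $w$, then the final game has no dominated action of the chosen kind.
\end{theorem}

Every Nash equilibrium of the resulting game extends to one of the original game, by~\cite[Proposition 2]{Ganzfried26}.

\section{Hardness of identifying dominated actions at unbounded width}
\label{se:hardness}
To \emph{prune} a labeled tree is to apply any number of the following operations: replace a subtree by a leaf, delete some but not all branches of a node, or suppress an unmarked node with one child. A class of skeletons is \emph{closed} if it contains every skeleton that can be obtained by pruning a member. This is a natural requirement for a test that is to be iterated, since removing actions prunes skeletons. The skeletons in Ganzfried's setting form a closed class. So do the skeletons of width at most $w$, and those in which given orders of moves never occur along a path.

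We show that every closed class of unbounded width contains one of a few explicit families, and then that each family is hard. A \emph{chain} $\ell_1\cdots\ell_r$ is a path of binary nodes with these labels. At each node the edge \emph{stop} leads to a leaf, and the edge \emph{go} leads to the next node or, at the end, to the \emph{last leaf}. A \emph{dealer} of size $m$ is a tree of chance nodes with $m$ leaves. It is either a single node (a star) or a path of $m-1$ binary nodes (a comb).

The member of size $m$ of a \emph{chance family} is built from a dealer of size $m$ and two different players $j$ and $k$, in one of two ways. In the first, we choose one of the chains ${*}jk$, $j{*}k$, $jk{*}$ and put a copy at each leaf of the dealer. In the second, we put the chain $jk$ at each leaf and place the whole tree after the go edge of a binary mark. We admit only the cases in which all nodes of player~1 are below marks.

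The member of size $m$ of a \emph{mark family} consists of a mark whose branches are one leaf and $m$ copies of one of the following gadgets. Here $j$ and $k$ are opponents, and they may be equal except in (G1).
\begin{itemize}
\item[(G1)] The chain $jk$.
\item[(G2)] A binary node of player~1 whose branches are the one-node chains $j$ and $k$.
\item[(G3)] A binary node of player~1 at which stop leads to a leaf, and go leads to a binary chance node whose branches are the chains $j$ and $k$.
\item[(G4)] A binary chance node whose first branch is the chain $1j$ or $j1$ and whose second is $1k$ or $k1$.
\end{itemize}
There is one more kind of mark family, (G5). Its root is a binary chance node whose children are two marks. Each mark has one leaf and $m$ copies of a chain as its branches. The chain is $1j$ or $j1$ for the first mark, and $1k$ or $k1$ for the second.

A family is specified by all these choices other than $m$, including the shape of the dealer. For a fixed number of players there are finitely many families. Each member of a family can be pruned to every smaller member.

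\begin{proposition}\label{pr:ramsey}
For all $n$ and $m\geq2$ there is a $W$ such that every skeleton with players among $1,\ldots,n$ and width at least $W$ can be pruned to the member of size $m$ of a chance family or a mark family.
\end{proposition}

\begin{proof}
Take $K$ large in terms of $n$ and $m$, and then take $W$ large in terms of $n$, $m$ and $K$.

Suppose first that there are $K$ handovers that meet pairwise at chance nodes. For each of them choose a root-to-leaf path with three designated nodes: the handover, a node of a different player below it, and a mark. Any two of these paths separate at a chance node above both handovers. Either at least $\sqrt K$ of the paths share one mark, or at least $\sqrt K$ have distinct marks. Among those, keep $m^m$ paths on which the designated nodes have the same labels in the same order. This is possible because there are at most $3n^2$ patterns.

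The union of the kept paths has $m^m$ leaves, so it has a node with $m$ children or a path with $m$ branching nodes. Hence some $m$ of the paths branch as a star or a comb. A shared mark is above all the branching nodes. If the marks are distinct, each lies on only one of the paths, because a path contains at most one mark. Keep these $m$ paths and one further child of each designated node, and turn each of these children into a leaf. Delete everything else, and suppress the nodes with one child. The result belongs to a chance family.

Now suppose that there are no such $K$ handovers. Take $W$ disjoint links with pairwise parallel nodes, and call a branch of a mark a \emph{cell}. The link nodes that are not below a mark meet pairwise at chance nodes. So do the link nodes in any one cell, and so do link nodes below different marks. Thus fewer than $K$ link nodes lie outside all cells, each cell contains fewer than $K$, and fewer than $K$ marks have a link node below them.

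Discard the links that have a node outside all cells. A link uses at most two cells, so a greedy choice gives $(W-K)/(2K)$ links no two of which use the same cell. At least $(W-K)/(2K^3)$ of these use the same set of one or two marks. If there is one mark, each link lies in a single cell. If there are two, each link has type 3 with one node below each mark, and the marks meet at a chance node.

Prune the cells of each link as follows. A link of type 1 gives (G1). A link of type 2 gives (G2) if the meet in its definition belongs to player~1, and (G3) if that meet is a chance node. In a link of type 3, each handover gives a chain of two different players. If one of these chains consists of two opponents, keep only that chain, which gives (G1). Otherwise we obtain (G4) if there is one mark, and a pair of chains as in (G5) if there are two.

The number of possible outcomes, counting the labels and the marks used, is bounded in terms of $n$. So $m+1$ links have the same outcome. Keep their cells and the paths to their marks, and replace the cell or cells of one of these links by leaves. Deleting everything else and suppressing nodes with one child gives a member of a mark family.
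\end{proof}

We reduce from graph 3-colorability, which is NP-complete~\cite{GJ79}. For the chance families we write a polynomial as a game with one chance outcome per monomial, as in~\cite[Lemma 1]{GPS20}. For the mark families the weights of the terms are chosen by $\bp$ and are not under our control. We therefore arrange that every term has mean zero under one distribution over assignments, in the spirit of the hardness proofs for probabilistic satisfiability and correlation polytopes~\cite{GKP88,Pitowsky91}.

\begin{proposition}\label{pr:reduction}
Fix a chance family or a mark family. From a nonempty graph $H$ one can construct in polynomial time a perfect-recall game, an information set $I$ and an action $c$ with the following properties. The skeleton at $I$ is obtained by pruning a member of the family. If $H$ is not 3-colorable, then $c$ is strictly dominated. If $H$ is 3-colorable, then $c$ is not weakly dominated.
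\end{proposition}

\begin{proof}
Let $V$ be the vertex set of $H$ and let $S=V\times\{1,2,3\}$. For distinct $s,t\in S$, write $s\sim t$ if they have the same vertex, or have the same color and adjacent vertices. For Boolean variables $x_s$ and $y_s$ put
\[
Q=|V|-\sum_{s\in S}x_sy_s+\sum_{(s,t):\,s\sim t}x_sy_t .
\]
Suppose that $H$ is not 3-colorable. Given an assignment, let $T=\{s:x_s=y_s=1\}$, and let $r$ be the number of related pairs in $T$. Deleting one element from each pair leaves a proper partial coloring, so $|T|-r\leq|V|-1$. Hence $Q\geq1$ for every assignment.

Suppose that $H$ is 3-colorable. Take a proper coloring and its two cyclic shifts of colors. For each of the three, let $x=y$ be its indicator vector. At these three \emph{coloring assignments} $Q=0$, and each $x_s$ has average $1/3$ over them.

In the games below, each variable $x_s$ is a binary information set of player~$j$, and each $y_s$ is a binary information set of player~$k$. Apart from the decision at $I$, each player moves at most once on a path, and every later information set of player~1 follows a single action at $I$. So the games have perfect recall. Payoffs that are not specified are zero.

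\emph{Chance families.} Use one chain for each term $\pm x_sy_t$ of $Q$ and one extra chain, for a total of $m$. Let the dealer select each with probability $1/m$. In the chain for $\pm x_sy_t$, put the node of $j$ in $x_s$ and the node of $k$ in $y_t$, with go meaning the value 1. Give the last leaf payoff $\pm m$. Prune the two decision nodes out of the extra chain, and give its last leaf payoff $m(|V|-1/2)$. Let $c$ be the action stop at the marks. For every plan, the gain from replacing $c$ by go is $Q-1/2$. This is always positive if $H$ is not 3-colorable, and it is negative at a coloring assignment otherwise.

\emph{Mark families.} Let $P$ consist of the pairs $(x_s,1-y_s)$ for $s\in S$ and $(x_s,y_t)$ for $s\sim t$. Then
\begin{equation}\label{eq:split}
Q=\sum_{(x,\ell)\in P}x\ell+\sum_{s\in S}\Bigl(\frac13-x_s\Bigr),
\end{equation}
and each product $x\ell$ vanishes at the coloring assignments. Make all chance nodes uniform. In (G5), an action at $I$ leads to one branch of each mark. Define the \emph{value} of an action, at a given assignment, as the smallest expected payoff that player~1 can obtain after taking it.

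For each $(x,\ell)\in P$ we create an action followed by one gadget, or by one pair of chains in (G5). Put the node of $j$ in the information set $x$, and let it go exactly when $x=1$. Put the node of $k$ in the information set of the variable of $\ell$, and let it go exactly when $\ell=1$.
\begin{itemize}
\item In (G1), give the last leaf payoff 1. The value is $x\ell$.
\item In (G2), give the last leaf of both chains payoff 1. The value is $\min(x,\ell)=x\ell$.
\item In (G3), (G4) and (G5), put the nodes of player~1 that follow this action in one information set. Give payoff $-2$ to the leaf where player~1 and $j$ both go, and payoff $2$ to the leaf where player~1 and $k$ both go. Then add $1/3$ to every leaf that follows the action. The value is $\min(0,\ell-x)+1/3=x\ell-x+1/3$. In these three cases, also create a second action of value $x-1/3$.
\end{itemize}
Finally, create an action of value $1/3-x_s$ for each $s\in S$. An action whose value is an affine function of one variable $x_s$ is obtained by pruning a gadget to its node of $j$. In (G5) we prune the first chain to that node, double its payoffs, and replace the second chain by a leaf.

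Let $M$ be the number of actions created. By~\eqref{eq:split}, their values sum to $Q$. Let $c$ be the remaining action, which leads directly to a leaf at each mark, and give it payoff $1/(2M)$. If $H$ is not 3-colorable, the uniform distribution over the $M$ actions earns at least $Q/M\geq1/M$ under every plan, and so strictly dominates $c$.

If $H$ is 3-colorable, each of the $M$ values has average zero over the three coloring assignments. Extend each of these assignments to a plan by the minimizing choices of player~1. This can be done for all actions at once, since they are followed by different information sets of player~1. For every $\bp$, the average gain over the three plans is $-1/(2M)$. So no $\bp$ weakly dominates $c$.
\end{proof}

For a class $\mathcal{S}$ of skeletons, \emph{dominance on $\mathcal{S}$} is the problem whose inputs are a perfect-recall game, an information set whose skeleton lies in $\mathcal{S}$, and an action there. An algorithm need not check membership in $\mathcal{S}$.

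\begin{theorem}\label{th:dichotomy}
Fix $n$, and let $\mathcal{S}$ be a closed class of skeletons with players among $1,\ldots,n$. If $\mathcal{S}$ has bounded width, then strict and weak dominance on $\mathcal{S}$ can be decided in polynomial time. Otherwise both are coNP-complete.
\end{theorem}

\begin{proof}
The first statement is Theorem~\ref{th:test}, and membership in coNP is Proposition~\ref{pr:conp}. Suppose the width is unbounded. There are finitely many families, so by Proposition~\ref{pr:ramsey} arbitrarily large members of one family can be obtained by pruning members of $\mathcal{S}$. The same is then true of all members of that family. The reduction of Proposition~\ref{pr:reduction} for this family therefore produces only skeletons in $\mathcal{S}$.
\end{proof}

The bound on the number of players can be dropped if $\mathcal{S}$ is also closed under relabeling opponents, where different opponents may receive the same label. To see this, relabel each opponent as 2 or 3 independently and uniformly. Each link remains a link with probability at least $1/4$. So if $\mathcal{S}$ has unbounded width, its three-player members do too.

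The next theorem shows that none of the three assumptions of~\cite{Ganzfried26} can simply be omitted.

\begin{theorem}\label{th:open}
Strict and weak dominance are coNP-complete in each of the following settings:
\begin{enumerate}
\item[(a)] two players with perfect recall, no chance moves, and at most three moves on any path;
\item[(b)] two players with perfect recall, publicly observable actions, two actions at every decision, and at most one decision of player~1 after $I$ on any path;
\item[(c)] three players, no chance moves, and at most one move by each player on any path;
\item[(d)] two players, no chance moves, no decision of player~1 after $I$, and an opponent who may have imperfect recall but is not absent-minded.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Propositions~\ref{pr:conp} and~\ref{pr:reduction}. For (a), use (G2) with $j=k=2$. For (b), use the chance family with a mark at the root, a star, and chains $21$. A player moves there only if every earlier action was go, so no information set hides another player's action. For (c), use (G1). For (d), give the information sets of both opponents in (c) to a single player, which changes no gain.
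\end{proof}

The opponents' payoffs play no role, so all these games can be taken to be zero-sum.

Finally we consider the exponent in Theorem~\ref{th:test}. Chen et al.~\cite{CHKX06} proved that, under the Exponential Time Hypothesis, there is no computable $f$ such that the existence of a clique of size $r$ in a graph $(V,E)$ can be decided in time $f(r)|V|^{o(r)}$.

\begin{theorem}\label{th:eth}
Under the Exponential Time Hypothesis, neither strict nor weak dominance can be decided in time $f(w)L^{o(w)}$ for a computable function $f$, even in two-player perfect-recall games with $|A(I)|=2$.
\end{theorem}

\begin{proof}
Take a graph $(V,E)$ with at least one edge, and let $3\leq r\leq|V|$. The set $I$ consists of the root. The action $c$ ends the game with payoff $1/(2r(r-1))$. After the other action, chance draws $i\in\{1,\ldots,r\}$ uniformly, and player~1 sees $i$ and names a vertex $v_i$. Chance then draws $i'\neq i$ uniformly. Player~2 sees only the set $\{i,i'\}$, chooses an edge, and assigns its two endpoints to the two indices. The payoff is 0 if $v_i$ is the endpoint assigned to $i$, and 1 otherwise.

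Some plan gives the other action expected payoff zero exactly when the graph has a clique of size $r$. In that case $c$ is not weakly dominated. Otherwise every plan gives the other action at least $1/(r(r-1))$, and $c$ is strictly dominated. The game has size polynomial in $|V|$. Its only handovers are the $r$ nodes at which a vertex is named. These are pairwise parallel links of type 2, so $w=r$.
\end{proof}

\section{Application to poker}
\label{se:poker}
Poker games with several betting decisions have large width, but their information sets are special. Say that a game has \emph{public play} if it has the following form. Chance first draws a private type for each player, from any joint distribution. The list of all later moves, including chance moves, is the \emph{public history}. It determines who moves and which actions a player has. An information set consists of all nodes with a given public history and a given type of the moving player.

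\begin{proposition}\label{pr:poker}
Consider a game with public play and any number of players. If every opponent has made a decision with at least two actions before $I$, then strict and weak dominance at $I$ can be decided in time polynomial in $L$.
\end{proposition}

\begin{proof}
For $h\in I$, let $\Phi_h(\bt)$ be the minimum, over the plans that allow $h$, of the total weight of the allowed leaves below $h$. The nodes above and below $h$ at which players move have distinct public histories, and so lie in distinct information sets. Hence $\Phi_h$ is computed by taking sums at $h$ and at the chance nodes below it, and minima at the other internal nodes below it. This gives a circuit of size $O(N)$ for $\min_h\Phi_h$.

If $\Phi_h(\bt)\geq0$ for all $h\in I$, then summing over the allowed nodes of $I$ gives $\Phi(\bt)\geq0$. Conversely, take a plan that attains $\Phi_h(\bt)$. For each opponent, let every type other than its type at $h$ leave the public history of $I$ at an earlier decision. This changes nothing above or below $h$. Every other node of $I$ differs from $h$ in the type of some opponent, and is no longer allowed. Thus $\Phi(\bt)\leq\Phi_h(\bt)$.

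So $\Phi(\bt)\geq0$ if and only if $\min_h\Phi_h(\bt)\geq0$. We may therefore use the smaller circuit in~\eqref{eq:strict} and~\eqref{eq:weak}.
\end{proof}

In two-player No-Limit Texas Hold'em with all four betting rounds, this covers every decision except the opening one of the small blind. The time is polynomial in the size of the full game tree, which is of course very large. The proposition gives no bound for iterated removal, because removing an action for only some types destroys public play.

\section{Conclusion}
\label{se:conc}
Dominated actions in perfect-recall games can be identified and iteratively removed in polynomial time at information sets of bounded width, for any number of players and any number of later decisions. For a fixed number of players, and unless $\mathrm{P}=\mathrm{NP}$, bounded width characterizes the closed classes of skeletons on which dominance can be tested in polynomial time. On all other closed classes the problem is coNP-complete.

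Several questions remain. We have not treated absent-mindedness, where the gain need not be linear in the dominating distribution. Proposition~\ref{pr:poker} shows that restricting the information sets gives further tractable cases, and we have no classification of these. Our linear programs have not been implemented, and it would be useful to learn how many of the sets $Y$ are needed in games of practical interest.

\end{document}
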